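# Sampling, Margins, and Checksums: The Communication Cost of Multi-Way Associations

Claude

*Autonomous unpublished manuscript*

*A contingency table can be estimated from a coordinated sample, and the margins sharpen the estimate. We ask what else could help when the columns of $D$ documents are held by separate parties. The number of attributes and their alphabets are fixed. We give an interactive protocol built from sampling, margins, and group-valued checksums. Up to factors polylogarithmic in $D$, it decides with $k^2$ bits every question about the table that any protocol decides with $k$ bits, even a protocol using quantum entanglement. This holds for all tables if at most three attributes are non-binary. It holds for arbitrary alphabets if the cells containing a constant fraction of the documents connect every pair of attributes. In both cases we determine the quantum communication complexity of every function of the table, up to polylogarithmic factors. Against quantum protocols the square is optimal.*

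## 1. Introduction

Li and Church (2007) estimate how often several words occur together without scanning the corpus. They draw on two sources of information: a sample that is coordinated across the words, and the exact margins. Their variance formulas leave a broader question open. Which features of a multi-way table can be learned, by any method, from a little information about each column?

For two columns the question is well understood (Section 8). With more columns there are new shortcuts, and the usual lower-bound argument, which merges the columns into two groups, can fail completely.

We answer the question, up to a square and polylogarithmic factors, for a fixed number of attributes over fixed alphabets under either of two assumptions.

* **Assumption A.** At most three attributes have more than two values. Every table is then called *admissible*. This covers Boolean data for any fixed number of words.
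* **Assumption B.** The alphabets are arbitrary, and a constant $\alpha\in(0,1]$ is fixed. A table is *admissible* if its cells with at least $\alpha D$ documents form a pairwise connected set.

A set $R$ of cells is **pairwise connected** if, for all $i\ne j$, the bipartite graph on the values of attributes $i$ and $j$, with edges $(r_i,r_j)$ for $r\in R$, is connected.

The answer is that one further source of information is enough, namely checksums. Under Assumption A, modular sums will do. Under Assumption B we use ordered products in finite nilpotent groups.

### 1.1 Columns, Cells, and Protocols

There are $m\ge2$ attributes with finite alphabets $\Sigma_1,\dots,\Sigma_m$. Each of $D\ge2$ documents falls in a **cell** of $Z=\Sigma_1\times\cdots\times\Sigma_m$, and the **table** $N$ records the number $N_z$ of documents in each cell $z$. The **margins** of a vector $v\in\mathbb Z^Z$ are the sums $\sum_{z:z_i=a}v_z$. We write $\delta_z$ for the unit vector at $z$.

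Player $i$ knows attribute $i$ of every document. The players write bits on a common blackboard, whose contents determine the next speaker and the output. The cost is the worst-case number of bits.

A *classical* protocol may use public coins. A *quantum* protocol may also use any finite-dimensional entangled state that is independent of the input. By teleportation, this includes sending qubits.

Constants may depend on $m$, the alphabets, and $\alpha$. Under Assumption A we set $\alpha=1$. Logarithms are to base 2.

### 1.2 Sampling the Exceptions

Suppose nearly all documents fall in the cells $000$, $110$, $101$, and $011$, and we want to count the few in $111$. Ordinary sampling will miss them. But the common cells have even parity and $111$ does not. If each player reports the parity of her bits on a public random set of documents, the players can detect the exceptions, locate them, and sample from the exceptions alone.

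Now let $100$ be common too. The parity check is lost, and the relation $111=110-100+101$ rules out every other linear check. We will see that no other inexpensive method can take its place.

### 1.3 Cancelling Sequences

A word **cancels** if it can be erased by repeatedly deleting two adjacent equal letters. A sequence of cells $e_1,\dots,e_\ell$ is **cancelling** if its word in every attribute cancels. An example is $110,100,101,111$. The **move** of a cancelling sequence is

$$g=\sum_{j=1}^{\ell}(-1)^j\delta_{e_j}.\tag{1}$$

Letters that are deleted together occupy positions of opposite parity, so a move has zero margins.

For a set $R$ of cells we define three objects.

* The **closure** $\mathrm{cl}(R)$ consists of the cells that end a cancelling sequence whose other terms lie in $R$.
* $\Lambda(R)$ is the set of moves of cancelling sequences in $R$, including the empty sequence.
* $M(R)\supseteq\Lambda(R)$ is the lattice of integer vectors on $R$ with zero margins.

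Under Assumption A, $\Lambda(R)=M(R)$ and the closure is obtained by integer linear algebra (Lemma 1).

For a vector of counts $S$ and a threshold $\tau>0$, let $R_\tau=\{z:S_z\ge\tau\}$. The **cover** of a cell is

$$\sigma_z=\max\{\tau: z\in\mathrm{cl}(R_\tau)\},\tag{2}$$

or $0$ if there is no such $\tau$. Always $\sigma_z\ge S_z$. Informally, $\sigma_z$ is the size of the crowd in which a document of cell $z$ can hide.

### 1.4 A Two-Word Example

Consider the usual $2\times2$ table $(a,b,c,d)$, with $a$ the smallest count. Any two cells form a closed set, and any three have the fourth in their closure. Hence $\sigma_a=\min(b,c,d)$.

When $a$ is small, the Li–Church variance is roughly $a$ times the larger document frequency, divided by the sketch size. In our bounds, $\sigma_a$ takes the place of the document frequency. Equation (2) extends this substitution to any number of attributes.

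### 1.5 A Six-Attribute Example

Categorical data can have invariants that the margins do not reveal. This example is adapted from the "123 game" of Bene Watts et al. (2019).

Take six attributes with values in $\{1,2,3\}$, indexed by the permutations $\pi\in S_3$. For $t=1,2,3$, let $c_t=(t,\dots,t)$ and $d_t=(\pi(t))_\pi$. Start with $2n$ documents in each of these six cells, and add either $c_1,c_2,c_3$ or $d_1,d_2,d_3$. The two tables have equal margins and almost equal counts.

Each player multiplies, in document order, the Pauli matrices named by her values, and announces the product with four bits. Any two of the six cells differ in an even number of attributes, so their tensor products of Pauli matrices commute. The tensor product of the announcements therefore depends only on the table. It is $\mathrm i^6I=-I$ for the first table and $(-1)^3\mathrm i^6I=I$ for the second.

This is why we distinguish $\Lambda(R)$ from $M(R)$.

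## 2. Applications

### 2.1 Rare Conjunctions

Query optimizers and association rule miners often need the count of one rare cell. Table 1 shows, for the simplest version of this problem, how the cost depends on which other cells are common.

**Table 1**
The cost of detecting one document in a rare cell (Theorem 3).

| Common cells | Rare cell | In the closure? | Bits |
|---|---|---|---|
| 00, 11 | 01 | no | $O(1)$ |
| 00, 01, 10 | 11 | yes | $\Omega(\sqrt D)$ |
| 000, 110, 101, 011 | 111 | no | $O(1)$ |
| 110, 100, 101 | 111 | yes | $\Omega(\sqrt D)$ |

### 2.2 Overlapping Views

Attributes may overlap. In the number-on-the-forehead model, each document is a vector in $\{0,1\}^m$, and player $i$ sees all of its bits except the $i$th. Any two players together see everything, so merging the players into two groups proves nothing.

The reflected Gray code is a cancelling sequence for these attributes. For one player its word is a palindrome of even length, and for the others each half cancels by induction. Rotating a cancelling sequence preserves cancellation, so the all-ones vector lies in the closure of the other vectors. Theorem 3 thus contains the $\Omega(\sqrt D)$ bound for multiparty disjointness of Sherstov (2014), for fixed $m$. With three players Assumption A holds, so Corollary 1 covers every function of the table in this model.

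## 3. Outline of Results

Let $K\ge1$. Given tables $N$ and $N'$ on $D$ documents, compute $R_\tau$ and $\sigma_z$ from $S=N+N'$. The tables are **$K$-close** if

$$N'-N\in\Lambda(\mathrm{cl}(R_K))\tag{3}$$

and

$$|N'_z-N_z|\le\frac{\sqrt{S_z\sigma_z}}{K}\quad\text{for every cell }z.\tag{4}$$

Condition (4) forces $\sigma_z\ge K$ wherever the tables differ. Under Assumption A, given (4), condition (3) therefore says only that the margins agree.

**Theorem 1.** *Under Assumption A or B, for every $K\ge1$ there is a classical protocol of cost $O(K^2\log^4D)$ that outputs a set of admissible tables, any two of which are $K$-close. If the true table is admissible, the set contains it with probability at least $0.9$. A quantum protocol achieves the same at cost $O(K\log^4D)$.*

**Theorem 2.** *Under Assumption A or B, there is $c>0$ with the following property. Let $N$ and $N'$ be admissible and $K$-close. Any classical or quantum protocol that distinguishes corpora with table $N$ from corpora with table $N'$, with error at most $1/3$, has cost at least $cK-\log D$.*

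A **task** is a function $f$ defined on some set of admissible tables. Let $\mathrm{CC}(f)$ and $\mathrm{QC}(f)$ be its classical and quantum costs with error $1/3$. Let $\kappa(f)$ be the supremum of the $K$ for which two $K$-close tables have different values of $f$, or $1$ if there are no such tables.

**Corollary 1.** *Under Assumption A or B, every task satisfies*

$$c\,\kappa(f)-\log D\ \le\ \mathrm{QC}(f)\ =\ O(\kappa(f)\log^4D)$$

*and*

$$\mathrm{CC}(f)=O(\kappa(f)^2\log^4D)=O\big((\mathrm{QC}(f)+\log D)^2\log^4D\big).$$

The lower bound is Theorem 2. For the upper bounds, apply Theorem 1 with $K=\kappa(f)+1$. All the output tables on which $f$ is defined then have the same value.

The square cannot be improved. Two-party disjointness has classical cost $\Theta(D)$ (Kalyanasundaram and Schnitger 1992) and quantum cost $O(\sqrt D\log D)$ (Buhrman, Cleve, and Wigderson 1998).

The lower bound for a single move (Proposition 1) needs neither assumption. It gives part (a) of the next theorem.

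**Theorem 3.** *Let $R\ne\emptyset$ and $z\notin R$. All documents lie in $R$, except possibly one in $z$, and the players must decide whether that one is present.*

*(a) For any fixed alphabets, if $z\in\mathrm{cl}(R)$, the quantum cost is $\Omega(\sqrt D)$.*

*(b) If $z\notin\mathrm{cl}(R)$, and either Assumption A holds or $R$ is pairwise connected, then $O(1)$ classical bits suffice, sent simultaneously.*

Sections 4 and 5 prove the upper bounds. Section 6 proves the main analytic inequality, and Section 7 derives the lower bounds from it.

## 4. Checksums

### 4.1 Cancelling Sequences as Group Elements

For a finite nonempty set $X$, let $F(X)$ be the subgroup of the free group on $X$ generated by the elements $xy^{-1}$. For any $x_0\in X$, it is free on the elements $xx_0^{-1}$ with $x\ne x_0$. Taking exponent vectors identifies its abelianization with the integer vectors on $X$ that sum to zero.

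Put $\Gamma=\prod_iF(\Sigma_i)$, and fix a nonempty $R$ and $r_0\in R$. Reading attribute $i$ defines a homomorphism $\pi_i:F(R)\to F(\Sigma_i)$. Its kernel $U_i$ is normally generated by the elements $rr'^{-1}$ with $r_i=r'_i$. Let $\pi=(\pi_1,\dots,\pi_m)$, and let $H=H_R\le\Gamma$ be the image of $\pi$.

A sequence of even length is cancelling exactly when $e_1e_2^{-1}e_3\cdots e_\ell^{-1}=1$ in $\Gamma$. Hence

$$z\in\mathrm{cl}(R)\iff zr_0^{-1}\in H,\qquad \Lambda(R)=\ker\big(F(R)^{\rm ab}\to H^{\rm ab}\big).$$

It follows that $H_{\mathrm{cl}(R)}=H_R$, that $\mathrm{cl}$ is a closure operator, and that

$$\Lambda(R)=\Lambda(\mathrm{cl}(R))\cap\mathbb Z^R,\qquad M(R)/\Lambda(R)\cong(H\cap[\Gamma,\Gamma])/[H,H].\tag{5}$$

Call a nonempty closed set $R$ **tame** if $M(R)/\Lambda(R)$ is finite and there are homomorphisms $\varphi_i$ from $F(\Sigma_i)$ to finite groups whose product $\varphi$ satisfies:

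1. $\varphi(zr_0^{-1})\notin\varphi(H)$ for every cell $z\notin R$.
2. $\varphi(h)\notin\varphi([H,H])$ for every $h\in H\cap[\Gamma,\Gamma]$ outside $[H,H]$.

We also call the empty set tame.

### 4.2 At Most Three Non-Binary Attributes

**Lemma 1.** *Under Assumption A, $\Lambda(R)=M(R)$ for every $R$. Moreover, $z\in\mathrm{cl}(R)$ exactly when $\delta_z$ has the same margins as some $w\in\mathbb Z^R$. Every closed set is tame.*

*Proof.* Suppose $w\in\mathbb Z^R$ has the margins of $\delta_z$. We claim that some $u\in F(R)$ has exponent vector $w-\delta_{r_0}$ and satisfies $\pi(u)=zr_0^{-1}$.

The claim gives one direction of the description of the closure, and (1) gives the other. Taking $z=r_0$ in the claim gives $\Lambda=M$. For tameness, condition 2 is then vacuous by (5). Condition 1 holds because the finitely generated abelian group $\Gamma/H[\Gamma,\Gamma]$ is residually finite.

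For a binary attribute $F(\Sigma_i)\cong\mathbb Z$, so the exponent vector of $u$ determines $\pi_i(u)$. It therefore suffices to prove the claim for $m=3$, adding constant attributes if necessary.

For $i\ne j$, consider the bipartite multigraph with an edge $(r_i,r_j)$ for each $r\in R$. If $X$ is one of its components, the function $1[r_i\in X]-1[r_j\in X]$ vanishes on $R$. Since $w$ and $\delta_z$ have equal margins, it also vanishes at $z$. So there is a path from $z_i$ to $z_j$. The alternating product along this path, multiplied by $r_0^{-1}$, is an element $u_{ij}\in F(R)$ whose image agrees with $zr_0^{-1}$ in attributes $i$ and $j$.

Join two cells of $R$ when they agree in some attribute. Different components of this graph use disjoint values, and the values of $z$ belong to one component. On every other component, $w$ has zero margins. We can treat those components by the case $z=r_0$, with a base cell of their own, and multiply the results. So assume that $R$ is connected, which means $U_1U_2U_3=F(R)$. Discard unused values, so that $\pi_3$ is onto $F_3=F(\Sigma_3)$.

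An integer vector with zero margins in attributes 1 and 2 is a sum of alternating cycles, and each such cycle gives an element of $U_1\cap U_2$. We can therefore adjust $u_{12}$ to an element $u$ with exponent vector $w-\delta_{r_0}$ that is still correct in attributes 1 and 2. Its error in attribute 3,

$$y=\pi_3(u)^{-1}(zr_0^{-1})_3,$$

lies in $[F_3,F_3]$. Put $A=\pi_3(U_1)$ and $B=\pi_3(U_2)$. Comparing $u$ with $u_{13}$ and with $u_{23}$ shows that $y\in A\cap B$.

We have $AB=F_3$. The quotients $F_3/A$ and $F_3/B$ are free, because each arises by identifying letters. Thus $G=F_3/[A,B]$ is a central extension of $F_3/A\times F_3/B$ by $(A\cap B)/[A,B]$. Lift the free group $F_3/A$ into $B$, and lift $F_3/B$ into $A$. The lifts commute in $G$, so the extension splits, and its kernel meets $[G,G]$ trivially.

Hence $y\in[A,B]=\pi_3([U_1,U_2])$. Multiplying $u$ by a preimage of $y$ in $[U_1,U_2]$ corrects attribute 3. It changes neither the other two attributes nor the exponent vector. ∎

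### 4.3 Pairwise Connected Cells

**Lemma 2.** *For arbitrary alphabets, every closed, pairwise connected set is tame.*

*Proof.* Write $\gamma_j$ for the terms of the lower central series. Pairwise connectivity gives $\pi_i(U_j)=F(\Sigma_i)$ for $i\ne j$. Consider the iterated commutator of $F(R)$ with all the $U_j$, $j\ne i$. It lies in each of these $U_j$, and $\pi_i$ maps it onto $\gamma_m(F(\Sigma_i))$. Hence

$$\gamma_m(\Gamma)\le[H,H].$$

Use $r_0$ and its values as base points for the free bases, and let $\mathrm{sq}$ be the endomorphism that squares each basis element. It commutes with $\pi$ and acts on $\gamma_j/\gamma_{j+1}$ as multiplication by $2^j$.

Given $v\in M(R)$, choose $u$ with exponent vector $v$, so that $\pi(u)\in\gamma_2(\Gamma)$. For $j=2,\dots,m-1$, replace $u$ by $u^{2^j}\mathrm{sq}(u)^{-1}$. Each step moves $\pi(u)$ into $\gamma_{j+1}(\Gamma)$ and multiplies the exponent vector by $2^j-2$. At the end $\pi(u)\in[H,H]$, so a nonzero multiple of $v$ lies in $\Lambda(R)$. Thus $M(R)/\Lambda(R)$ is finite.

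Every subgroup of a finitely generated nilpotent group is an intersection of subgroups of finite index (Mal'cev 1958). Apply this to $H$ and $[H,H]$ in $\Gamma/\gamma_m(\Gamma)$. By (5), conditions 1 and 2 require separating only finitely many cosets, so one normal subgroup of finite index suffices. Intersecting it with the factors $F(\Sigma_i)$ gives the maps $\varphi_i$. ∎

### 4.4 What the Checksums Compute

Let $R$ be tame and nonempty. The **checksum** of a set of documents with cells $z^1,\dots,z^n$ is the ordered product $\prod_t\varphi(z^tr_0^{-1})$. Each player computes one coordinate, so it costs $O(1)$ bits. We use it in two ways.

*Testing.* To test whether a publicly known set $J$ of documents lies inside $R$, compute the checksum of a uniformly random subset of $J$. If $J$ lies inside $R$, the checksum belongs to $\varphi(H)$. Otherwise, consider the first document of $J$ outside $R$, and fix the choices for all the others. By condition 1, including that document and excluding it cannot both give an element of $\varphi(H)$. The test therefore rejects with probability at least $1/2$. Two repetitions, applied to $\mathrm{cl}(R)$, prove Theorem 3(b).

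*Residues.* If all the documents lie in $R$, call their checksum modulo $\varphi([H,H])$ the **residue**. It depends only on the table. By condition 2 and (5), two tables on $R$ with equal margins and equal residues differ by an element of $\Lambda(R)$.

## 5. The Protocol

We now prove Theorem 1. If $K>2D+1$, the players announce their columns. Otherwise let $L=\lceil CK\rceil$ for a large constant $C$, so that $L=O(D)$.

### 5.1 Construction

For a tame set $R$, repeated testing and binary search find a document of $J$ outside $R$, or report that there is none. This takes $O(\log^2D)$ bits, and the error can be made smaller than any fixed power of $1/(DL)$. For $R=\emptyset$ no test is needed. Once a document is found, $O(1)$ more bits reveal its cell.

The players carry out two steps for every tame $R$.

*Sampling.* For each $\theta=2^{-j}\in[1/(8D),1/2]$, let $J$ contain each document independently with probability $\theta$. Let $p_0$ be the probability that $J$ has no document outside $R$. For $z\notin R$, let $p_z$ be the probability that it has exactly one, and that this one lies in $z$. The players estimate each such probability $p$ so that

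$$|\hat p-p|\le\frac{\sqrt p}{L}+\frac1{L^2}.\tag{6}$$

*Recording.* The players search for the documents outside $R$, one at a time. If there are more than $L$, they record only that fact. Otherwise they record the table outside $R$, together with the margins and residue of the remaining documents. If no search fails, the record depends only on the table.

The output is the set of all admissible tables that satisfy every instance of (6) and have the observed records.

### 5.2 Cost

Recording costs $O(L\log^2D)$ bits. One trial of a sampling event costs $O(\log^2D)$ bits, and we can make its success probability accurate to within $1/(8L^2)$. By Chebyshev's inequality, $O(L^2)$ trials give (6) with probability at least $0.8$. We take the median of $O(\log D)$ such estimates for each of the $O(\log D)$ events. The total is $O(L^2\log^4D)$, and the true table is retained with probability at least $0.9$.

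For the quantum protocol, restrict the coins of a trial to a fixed list of $O(DL^4)$ strings. By Hoeffding's inequality and a union bound, some such list changes the success probability by at most $1/(8L^2)$ on every corpus (Newman 1991). The players can then run a trial reversibly, in superposition over the list, with $O(\log^2D)$ qubits.

Amplitude estimation with $q$ iterations estimates a success probability $p$ to within $2\pi\sqrt p/q+\pi^2/q^2$, with probability at least $8/\pi^2$ (Brassard et al. 2002, Theorem 12). So $O(L)$ iterations replace the $O(L^2)$ trials.

### 5.3 Accuracy

Let $N$ and $N'$ both be in the output, and put $S=N+N'$. For every $\tau\ge1$ there is a tame set $R\subseteq\mathrm{cl}(R_\tau)$ with

$$n:=\sum_{y\notin R}S_y=O(\tau).$$

Under Assumption A, or if $\tau\le\alpha D$, take $R=\mathrm{cl}(R_\tau)$ and use Lemma 1 or 2. Otherwise take $R=\emptyset$.

First let $\tau=K$. Then $n\le L$, so the records show that $N'-N\in\Lambda(R)$. This gives (3).

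Next fix $z$ with $S_z>0$, and let $\tau=\sigma_z+1$, so that $z\notin R$. Choose $\theta$ with $1/4<\theta n\le1/2$. For the table $N$,

$$p_0\ge\frac12,\qquad p_z\le\theta S_z\le\frac12,\qquad \frac{p_z}{p_0}=\frac{\theta N_z}{1-\theta},$$

and likewise for $N'$. Both tables satisfy (6) with the same estimates. Therefore

$$\theta|N'_z-N_z|\le2|p_z-p'_z|+4p'_z|p_0-p'_0|=O\!\left(\frac{\sqrt{\theta S_z}}{L}+\frac1{L^2}\right),$$

which gives $|N'_z-N_z|=O(\sqrt{S_z\sigma_z}/L+\sigma_z/L^2)$.

We also have $|N'_z-N_z|\le S_z$, and $\min(S_z,\sigma_z/L^2)\le\sqrt{S_z\sigma_z}/L$. So (4) holds when $C$ is large enough. This proves Theorem 1. ∎

## 6. A Contraction Inequality

The lower bounds come from evaluating a protocol on "distributions" with complex weights. We show that small complex perturbations along a move cannot be amplified, however many documents there are.

### 6.1 Contractive Measures

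A **system** consists of a finite set $\Omega$ of atoms and a finite, possibly empty, set of players. Player $i$ sees a letter $x_i(\omega)$ at atom $\omega$. For a complex measure $\nu$ on $\Omega$, define

$$\|\nu\|_n=\sup\Big\|\sum_{\omega\in\Omega^n}\nu(\omega_1)\cdots\nu(\omega_n)\bigotimes_iA_i\big(x_i(\omega_1),\dots,x_i(\omega_n)\big)\Big\|.$$

The supremum is over functions $A_i$ whose values are square matrices, of any finite size, with operator norm at most 1. Call $\nu$ **contractive** if $\|\nu\|_n\le1$ for all $n$. Probability measures are contractive. We need two further facts.

* A convex combination of a contractive measure and a probability measure is contractive. To see this, expand the product and fix the coordinates drawn from the probability measure.
* If $\sup_n\|\nu\|_n<\infty$, then $\nu$ is contractive. Indeed, tensor powers of the $A_i$ show that $\|\nu\|_n^q\le\|\nu\|_{nq}$.

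Let $\Delta$ be a real measure of total mass zero that is nonnegative outside a nonempty set $R\subseteq\Omega$. Call $\Delta$ **free over $R$** if there is $\rho>0$ such that $\mu+t\Delta$ is contractive for every probability measure $\mu$ and every complex $t$ with $|t|\le\rho\min_{\omega\in R}\mu(\omega)$.

By the first fact, it suffices to check this for one probability measure $\mu$ supported in $R$ and all sufficiently small $t$. In particular, freeness is preserved when $R$ or $\Omega$ is enlarged.

**Theorem 4.** *Let $\Omega=\{1,\dots,\ell\}$ with $\ell$ even. Suppose that every player's word $x_i(1)\cdots x_i(\ell)$ cancels. Then $\Delta=\sum_j(-1)^j\delta_j$ is free over $\{1,\dots,\ell-1\}$.*

Note that $\mu$ may give atom $\ell$ no mass at all, while $\mu+t\Delta$ gives it negative or imaginary mass.

### 6.2 Squares

**Lemma 3.** *Let $\omega_{ab}$, for $a,b\in\{0,1\}$, be four distinct atoms. Suppose that each player's letter at $\omega_{ab}$ depends only on $a$ or only on $b$. Then*

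$$E=\delta_{\omega_{00}}+\delta_{\omega_{11}}-\delta_{\omega_{01}}-\delta_{\omega_{10}}$$

*is free over $\{\omega_{00},\omega_{01},\omega_{10}\}$.*

*Proof.* Let $\mu$ be uniform on these three atoms, and let $\nu=\mu+tE$. Both marginals of $\nu$ equal $\lambda=(2/3,1/3)$. The matrix $W_{ab}=\nu(\omega_{ab})/\sqrt{\lambda_a\lambda_b}$ and its adjoint both fix $\sqrt\lambda$. The other singular value of $W$ is $|\det W|=\frac92|t-\frac19|$. So $\|W\|=1$ for $|t|\le1/9$.

Merge the players into two groups, with operators $A(a)$ and $B(b)$ for $a,b\in\{0,1\}^n$. The operator in the definition of $\|\nu\|_n$ is the product of three factors: the block row with entries $\sqrt{\lambda^{\otimes n}(a)}\,A(a)\otimes I$, the matrix $W^{\otimes n}\otimes I$, and the block column with entries $\sqrt{\lambda^{\otimes n}(b)}\,I\otimes B(b)$. Each has norm at most 1. ∎

### 6.3 Combining Directions

The next lemma allows one free direction to rely on atoms that an earlier direction introduced.

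**Lemma 4.** *Let $\mu$ be a probability measure with support $R_0$. For $j=1,\dots,s$, let $\Delta_j$ be free over $R_{j-1}$, and put $R_j=R_{j-1}\cup\operatorname{supp}\Delta_j$. Then $\mu_t=\mu+\sum_jt_j\Delta_j$ is contractive for all sufficiently small $t\in\mathbb C^s$.*

*Proof.* Let $\varepsilon>0$ be small, and write $t_j=\varepsilon^j(2+y_j)$. Suppose first that $y\in[-1,1]^s$. An atom of $R_j\setminus R_{j-1}$ receives mass at least a constant times $\varepsilon^j$ from $\Delta_j$, and $O(\varepsilon^{j+1})$ from the later directions. So $\mu_t$ is a probability measure with mass at least $c\varepsilon^j$ at every atom of $R_j$, for $0\le j\le s$. Here $c>0$ does not depend on $\varepsilon$.

By freeness, $\mu_t$ remains contractive when a single $t_j$ changes by any complex amount up to a constant times $\varepsilon^{j-1}$. Put $r=14^s$. For small $\varepsilon$, it follows that $\mu_t$ is contractive whenever one $y_j$ satisfies $|y_j|\le r$ and the others lie in $[-1,1]$.

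Fix $n$, the operators $A_i$, and two unit vectors. The corresponding matrix element is a polynomial $P(y)$, bounded by 1 on the sets just described. Substitute $y_j=(w_j+w_j^{-1})/2$ to obtain a Laurent polynomial $\sum_\beta c_\beta w^\beta$.

Cauchy's formula, with $|w_j|=r^{\pm1}$ and the other variables on the unit circle, gives $|c_\beta|\le r^{-|\beta_j|}$ for each $j$. Taking the geometric mean,

$$|c_\beta|\le14^{-\sum_j|\beta_j|}.$$

If $|t_j|\le\varepsilon^j$ for all $j$, then $|y_j|\le3$, and so $1/7\le|w_j|\le7$. Hence $|P|\le\sum_\beta2^{-\sum_j|\beta_j|}=3^s$. This bound does not depend on $n$, so $\mu_t$ is contractive. ∎

### 6.4 Proof of Theorem 4

We use the doubling step and the induction order of Braverman and Minzer (2026).

Read a word from left to right with a stack. Pop if the new letter equals the top letter, and push otherwise. A word cancels exactly when the stack ends empty. The word's **profile** is its sequence of stack heights.

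For fixed $\ell$, we induct on the lexicographically largest profile among the players. The base case is a system with no players, where $\|\mu+t\Delta\|_n=1$.

Let $h$ be the largest profile, and let $I$ be the set of players who have it. The profile pairs each pop with an earlier push, and paired positions have opposite parity. Each player in $I$ sees equal letters at the two positions of a pair. Let $a(j)$ be the earlier position in the pair containing $j$. Note that $a(j)<\ell$ for every $j$.

*Doubling.* Let $\mu$ be uniform on $\{1,\dots,\ell-1\}$, and let $\nu=\mu+t\Delta$. Every pair $P$ has $\nu(P)=\mu(P)>0$.

Define a new system whose atoms are the ordered pairs $(j,j')\in P\times P$, for all $P$. Each player $i\notin I$ is replaced by two players, one seeing $x_i(j)$ and the other $x_i(j')$. The players in $I$ are removed. Set

$$\nu'(j,j')=\frac{\nu(j)\overline{\nu(j')}}{\mu(P)},$$

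and let $\mu'$ be this measure at $t=0$.

Group the terms in the definition of $\|\nu\|_n$ by their sequence $\mathbf P$ of pairs. The operator becomes $\sum_{\mathbf P}\mu^{\otimes n}(\mathbf P)A(\mathbf P)\otimes B(\mathbf P)$. Here $A(\mathbf P)$ is the contraction supplied by the players in $I$. The operator $B(\mathbf P)$ is the sum of the other players' operators over $\omega\in\mathbf P$, with weights $\nu^{\otimes n}(\omega)/\mu^{\otimes n}(\mathbf P)$.

For matrices $X_u$ and $Y_u$, the inequality of Haagerup (1985, Lemma 2.4) states that

$$\Big\|\sum_uX_u\otimes Y_u\Big\|^2\le\Big\|\sum_uX_u\otimes\overline{X_u}\Big\|\,\Big\|\sum_uY_u\otimes\overline{Y_u}\Big\|.$$

Splitting each weight $\mu^{\otimes n}(\mathbf P)$ into two square roots, we obtain

$$\|\nu\|_n^2\le\|\nu'\|_n.\tag{7}$$

*Decomposition.* Define

$$\Delta^{\rm L}=\sum_j(-1)^j\delta_{(j,a(j))},\qquad\Delta^{\rm R}=\sum_j(-1)^j\delta_{(a(j),j)}.$$

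For a pair $P=\{j_0<j_1\}$, let $E_P$ be the measure of Lemma 3 on the atoms $\omega_{ab}=(j_a,j_b)$.

The measure $\nu'$ has left marginal $\nu$ and right marginal $\bar\nu$. So does $\mu'+t\Delta^{\rm L}+\bar t\Delta^{\rm R}$. A $2\times2$ matrix with zero marginals is a multiple of $E_P$, and therefore

$$\nu'=\mu'+t\Delta^{\rm L}+\bar t\Delta^{\rm R}+\sum_P\xi_P(t)E_P,\tag{8}$$

where $\xi_P(t)\to0$ as $t\to0$.

*Induction.* On the $\ell$ atoms $(j,a(j))$, the new players have the words $x_i$ and $x_i\circ a$, for $i\notin I$. The word $x_i\circ a$ cancels, by deleting the pairs in the order in which they are popped.

We check that its profile is smaller than $h$. Let $j$ be the first position at which the profile of $x_i$ differs from $h$. By maximality, $h$ pushes at $j$, so $a(j)=j$. Before $j$, the two stacks pair the same positions. Hence $x_i\circ a$ agrees with $x_i$ through position $j$, and its profile also first differs from $h$ at $j$, where it is lower.

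By induction, $\Delta^{\rm L}$ is free over $\{(j,a(j)):j<\ell\}$. This set lies in the support of $\mu'$, which consists of all atoms not involving $\ell$. The same argument applies to $\Delta^{\rm R}$.

These two directions introduce the atoms $(\ell,a(\ell))$ and $(a(\ell),\ell)$. Only $(\ell,\ell)$ is then missing, so by Lemma 3 every $E_P$ is free over the enlarged support.

Apply Lemma 4 to $\Delta^{\rm L}$, $\Delta^{\rm R}$, and the $E_P$, in that order. By (8), $\nu'$ is contractive for small $t$. By (7), so is $\nu$. ∎

## 7. Lower Bounds for Tables

Fix a classical or quantum protocol of cost $k$, and put $k'=k+\log D$. Let $p(T)$ be its acceptance probability, averaged over all corpora with table $T$.

The probability of a given transcript has the form $\langle\psi|\bigotimes_iA_i|\psi\rangle$. Here $\psi$ is the shared state, and $0\le A_i\le I$ depends only on the transcript and on column $i$. There are at most $2^k$ transcripts. Public coins only take averages of such expressions.

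### 7.1 One Move

**Proposition 1.** *For arbitrary alphabets, let $e_1,\dots,e_\ell$ be a cancelling sequence with move $g$, and let $\eta>0$. There is $c>0$, depending only on the sequence and $\eta$, such that the following hold for every table $T$ and every $\tau>0$.*

*(a) If $T_{e_j}\ge\tau$ for all $j$, and $n$ is an integer with $|n|k'\le c\tau$, then $|p(T+ng)-p(T)|\le\eta$.*

*(b) Suppose that $z=e_\ell$ does not occur earlier in the sequence, and that $T_{e_j}\ge\tau$ for $j<\ell$. Let $a=T_z$, and let $b\ge0$ be an integer. If*

$$a+b\le c\tau\quad\text{and}\quad|b-a|\,k'\le c\sqrt{(a+b)\tau},$$

*then $|p(T+(b-a)g)-p(T)|\le\eta$.*

*Proof.* We first show that there is $c_0>0$ with the following property. Suppose $T_{e_j}\ge\tau$ for $j<\ell$. Then for integers $a$ and $b$,

$$0\le a<b\le c_0\tau,\quad(b-a)k'\le c_0\sqrt{b\tau}\quad\Longrightarrow\quad|p(T+ag)-p(T+bg)|\le\eta.\tag{9}$$

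Since $\tau\ge1/c_0$, we may assume that $\tau$ is large.

*Fixing the table exactly.* Form a system on $\{1,\dots,\ell\}$ in which player $i$ sees attribute $i$ of $e_j$. Add two auxiliary players, who see $\lceil j/2\rceil$ and $\lfloor j/2\rfloor\bmod(\ell/2)$. Their words also cancel. By Theorem 4, there is $\rho\in(0,1]$ such that $\nu=\mu+t\Delta$ is contractive for $|t|\le\rho$, where $\mu$ is uniform on $\{1,\dots,\ell-1\}$.

Put $n=\lfloor\tau/\ell\rfloor$. For $\omega\in\{1,\dots,\ell\}^n$, let $n_j$ count the occurrences of $j$, and set

$$y_j=n_j-(-1)^jn_\ell.$$

Then $y_\ell=0$, $|y_j|\le n$, and $y_j+y_{j+1}=n_j+n_{j+1}$, with indices taken cyclically. So the histograms of the two auxiliary players determine $y$.

Build a corpus from the documents $e_{\omega_1},\dots,e_{\omega_n}$, followed by padding in a fixed order with the nonnegative table $T-\sum_jy_j\delta_{e_j}$. The table of this corpus is exactly $T+n_\ell g$.

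Write $p_i=p(T+ig)$. Since $\nu(\ell)=t$ and $\nu$ has total mass 1,

$$P(t):=\sum_\omega\nu^{\otimes n}(\omega)\,p_{n_\ell(\omega)}=\sum_{i=0}^n\binom ni t^i(1-t)^{n-i}p_i .$$

Fix the two histograms, a permutation of the documents, and a transcript. The padding is then fixed, and the auxiliary players can enforce the histograms with scalar indicator functions. Contractivity bounds the resulting contribution by 1. Summing over histograms and transcripts, and averaging over permutations, we get

$$|P(t)|\le B:=2^k(n+1)^\ell\qquad(|t|\le\rho).$$

*Polynomial approximation.* Let $\nabla_d$ be the $d$th forward difference of $(p_i)$ at $0$. Then

$$P(t)=\sum_d\binom nd\nabla_dt^d,\qquad p_i=\sum_d\binom id\nabla_d.$$

Cauchy's estimate gives $\binom nd|\nabla_d|\le B\rho^{-d}$. Also, $\binom id\le(i/n)^d\binom nd$. So for $i\le n_0=\lfloor\rho n/2\rfloor$, the $d$th term of $p_i$ is at most $B2^{-d}$ in absolute value. Truncating the sum gives a polynomial in $i$, of degree $O(k')$, that is within $\eta/4$ of $p_i$ on $\{0,\dots,n_0\}$.

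We now use a theorem of Nayak and Wu (1999). Suppose a real polynomial takes values in $[0,1]$ on $\{0,\dots,n_0\}$. Suppose also that it is at most $1/3$ at one of two integers $0\le a<b\le n_0/2$, and at least $2/3$ at the other. Then its degree is

$$\Omega\!\left(\sqrt{\frac{n_0}{b-a}}+\frac{\sqrt{a(n_0-a)}}{b-a}\right)=\Omega\!\left(\frac{\sqrt{bn_0}}{b-a}\right).$$

If $|p_a-p_b|>\eta$, we can compose our polynomial with a polynomial of degree $O_\eta(1)$ that approximates a ramp, so that these hypotheses hold. For small $c_0$, this contradicts the bound on $(b-a)k'$. This proves (9).

For (b), apply (9) to $T-ag$, which has count zero at $z$ and at least $\tau/2$ at the other cells of the sequence.

For (a), we may assume $n\ne0$. Let $a=\lfloor c_1\tau\rfloor$, with $c_1=\min(c_0/4,1/(2\ell))$. Apply (9) to $T-ag$, with threshold $\tau/2$, at the two integers $a$ and $a+n$. In both parts the hypotheses of (9) hold when $c$ is small enough. ∎

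For Theorem 3(a), spread the documents as evenly as possible over $R$, and apply part (b) with $a=0$, $b=1$, and $\eta=1/4$. This gives $k+\log D=\Omega(\sqrt D)$.

### 7.2 From Moves to Close Tables

We now prove Theorem 2. Let $N\ne N'$ be admissible and $K$-close, and put $v=N'-N$. By (4), $K\le2D$. Suppose that $k'/K$ is smaller than a sufficiently small constant. In particular, $K$ is large. We will walk from $N$ to $N'$ in a bounded number of steps, changing $p$ by at most $1/4$ in total.

*Constants.* The lattice $M(Z)$ has a finite Graver basis $\mathcal G$ (Graver 1975). This means that every $w\in M(Z)$ can be written as $\sum_{\gamma\in\mathcal G}n_\gamma\gamma$ with integers $n_\gamma\ge0$ and no cancellation in any coordinate. Put

$$\eta=\frac1{4(|Z|+|\mathcal G|+1)}.$$

Choose an integer $d\ge1$ such that $dM(R)\subseteq\Lambda(R)$ for every tame $R$.

For every set $B$ and cell $z\in\mathrm{cl}(B)\setminus B$, fix a cancelling sequence that ends in $z$ and otherwise lies in $B$. Choose $\varepsilon\in(0,1)$ so that $4\varepsilon$ is at most the constant of Proposition 1 for each of these sequences.

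*Thick and thin cells.* Call $y$ **thick** if $S_y>\varepsilon\sigma_y$, and **thin** otherwise. Let $B_\tau$ be the set of thick cells in $R_\tau$. A thin cell with $S_y>0$ lies in the closure of the strictly heavier cells. Downward induction on $S_y$ therefore gives

$$\mathrm{cl}(B_\tau)=\mathrm{cl}(R_\tau).\tag{10}$$

By (4), a thick cell has $|v_y|=O(S_y/K)$. Each step below changes each thick cell $y$ by $O(S_y/K)$. Since $N_y=(S_y-v_y)/2$, its count stays at least $S_y/4$ throughout.

*Correcting the thin cells.* Let $z$ be thin with $v_z\ne0$. By (10), one of our fixed sequences ends in $z$ and otherwise lies in $B_{\sigma_z}$. Let $g_z$ be its move, and add $v_zg_z$ to the current table.

This changes the count of $z$ from $N_z$ to $N'_z$. It changes no other thin cell. It changes each $y\in B_{\sigma_z}$ by $O(\sigma_z/K)=O(S_y/K)$. Proposition 1(b) applies with $\tau=\sigma_z/4$, by thinness and (4). So the step changes $p$ by at most $\eta$.

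*Correcting the thick cells.* The remaining difference $w=v-\sum_zv_zg_z$ is supported on thick cells. It satisfies $|w_y|\le C_1S_y/K$ for some constant $C_1\ge1$. Every corrected cell had $\sigma_z\ge K$, so (3) gives $w\in\Lambda(\mathrm{cl}(R_K))$.

Put $\tau_0=\alpha K/(2C_1)$. Wherever $w_y\ne0$, we have $S_y\ge K/C_1\ge\tau_0$. Hence $w\in\Lambda(B_{\tau_0})$, by (5) and (10).

Write $w=\sum n_\gamma\gamma$ without cancellation. For each $\gamma$ with $n_\gamma\ge1$, set

$$\tau_\gamma=\frac\alpha2\min_{y\in\operatorname{supp}\gamma}S_y .$$

Then $\tau_0\le\tau_\gamma\le\alpha D$ and $n_\gamma=O(\tau_\gamma/K)$. The set $\mathrm{cl}(R_{\tau_\gamma})$ is tame by Lemma 1 or 2. So (5) and (10) give $d\gamma\in\Lambda(B_{\tau_\gamma})$.

Add $\lfloor n_\gamma/d\rfloor$ copies of the move $d\gamma$, in one step for each $\gamma$. Proposition 1(a) applies with $\tau=\tau_\gamma/4$.

What remains is a vector of bounded size, supported within the support of $w$, that lies in $\Lambda(B_{\tau_0})$. Add it in one last step, using Proposition 1(a) with $n=1$ and $\tau=\tau_0/4=\Omega(K)$.

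Only finitely many pairs of a move and a set of cells can arise. Fixing one cancelling sequence for each pair makes all the constants uniform.

We have reached $N'$ in at most $|Z|+|\mathcal G|+1$ steps. Hence $|p(N)-p(N')|\le1/4$, whereas a protocol with error $1/3$ needs a difference of at least $1/3$. So $k+\log D\ge cK$. ∎

## 8. Related Work

### 8.1 Sketches and Symmetric Problems

Pagh, Stöckel, and Woodruff (2014) prove nearly tight space bounds for estimating intersections, in terms of the set sizes and the intersection size. Our bounds depend on the whole table and apply to every function of it. Combining subsampling with tests that isolate exceptional items is a standard streaming technique (Frahling, Indyk, and Sohler 2005).

For two parties, Razborov (2003) determined the quantum complexity of symmetric predicates of an intersection. Our truncation to a low-degree polynomial follows his general plan. Ghazi, Kamath, and Sudan (2016) characterized all permutation-invariant problems on two binary strings, up to a polynomial. Guan et al. (2024) obtained a nearly tight quantum characterization and a quadratic relation with the classical cost. Huang and Ye (2026) extended this work to fixed alphabets.

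Corollary 1 contains the two-party quadratic relation, apart from the logarithmic factors. It extends that relation to three categorical attributes together with any fixed number of binary ones, and to any fixed number of categorical attributes under Assumption B.

### 8.2 Cancelling Sequences and Repetition of Games

Cancelling sequences appear as refutations of XOR games (Bene Watts et al. 2019) and as Catalan identities (Brakensiek et al. 2025). The three-attribute identity $\Lambda=M$ is in substance a result of Bene Watts and Helton (2023). The Boolean description of the closure corresponds to Theorem 1.4 of Brakensiek et al. The commutator argument in Lemma 2 is familiar from the theory of subdirect products (Bridson et al. 2013).

Braverman and Minzer (2026) turn a refutation into a sequence of Cauchy–Schwarz steps and deduce exponential decay for repeated games. The doubling and the lexicographic induction in Section 6.4 are theirs. Zhao, Wang, and Huang (2027) extend that argument to entangled players, using Haagerup's inequality and the row–column factorization that we use in Lemma 3. The coefficient estimate in Lemma 4 goes back to Bernstein (1912).

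Those decay results concern games with fixed signs. To control a single rare document, we need norm at most 1 throughout a complex neighborhood, including at cells absent from the background distribution. Theorem 4 supplies this, and the auxiliary players of Section 7.1 convert it into a statement about exact tables.

## 9. Conclusion

For a fixed number of attributes over fixed alphabets, under Assumption A or B, coordinated sampling, margins, and checksums match every protocol up to a square and polylogarithmic factors. Whether two admissible tables can be separated cheaply comes down to the algebraic condition (3) and the variance-like condition (4).

The results have three limitations.

1. The classical complexity is determined only to within a square. A linear classical bound in Theorem 3(a) would include a linear lower bound for number-on-the-forehead disjointness, which to our knowledge remains open.
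2. With four or more non-binary attributes and no connectivity assumption, we prove the lower bounds of Proposition 1 and Theorem 3(a), but no matching protocol.
3. Unlike the Li–Church sketch, our protocol is interactive, and we have made no attempt to keep its constants small.
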